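\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tg}{\hat{\theta}}
\newcommand{\bq}{\bar{q}}

\title{Reversal of the Status Spillover in Group Choice under a Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small
In the two-stage signaling model of Hamada (2020), a subsidy to effort in the high group raises effort in both groups. That paper asks how its results fare when seats are limited. We show that excess demand reverses the spillover. Suppose applications are private, and seats are allocated by any smooth, non-wasteful and substitutable rule that gives each applicant a chance. Then at every stable partially separating equilibrium with excess demand, the subsidy lowers effort in the low group. We also find how large the damage can be. Under a lottery for a mass $Q$ of seats that remain filled, the worst-case fall in the share of agents who make an effort, over all admissible costs and non-increasing type densities, is exactly $\min\{1,\max\{2(1-Q),1-\rho Q\}\}$, where $\rho$ is the weight on outside status relative to inside status. For $Q\le 1/2$ we construct lottery economies with uniform types and affine costs in which the equilibrium is unique under standard off-path beliefs, and an arbitrarily small subsidy takes this share from nearly one to nearly zero. With suitable costs, the same collapse occurs along stable equilibria under every admission rule in our class.}
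\end{abstract}

\newpage
\section{Introduction}
Prestigious groups usually turn people away. Selective schools, leading firms and popular neighborhoods have more applicants than places, and those who are rejected must go elsewhere. An ordinary school therefore contains some very able students who failed to get into a selective one. Their presence matters to their classmates. A student who works hard may be taken for one of them, and this is part of the reward for working hard.

In this paper we analyze what such rationing does to the results of Hamada (2020). His agents choose a high or a low group and then choose whether to make an effort. They care about the reputation of their group (outside status) and about their reputation within it (inside status). His central finding is a positive spillover. A subsidy to effort in the high group deepens the stigma of idleness there, the weakest members leave for the low group, and their arrival makes effort in the low group more honorable. Effort rises in both groups and nobody stops working. He assumes unlimited seats, and closes by asking how the results are preserved under a capacity constraint.

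We show that the spillover changes sign. When the high group is oversubscribed, every seat given up by a weak applicant goes to a stronger one who would otherwise have been rejected. The low group thus exchanges strong members for weaker ones, and effort there becomes less honorable. At stable equilibria of the form Hamada studies, this holds for any positive continuous density, any positive excess demand, and a broad class of admission rules that includes lotteries and noisy exams (Proposition \ref{p:local}). With a lottery and a non-increasing density, a policy that deters applicants restores the positive spillover only by leaving seats empty, and we give a sharp lower bound on their number (Proposition \ref{p:empty}).

Our main results concern the size of the failure. Rationing creates a feedback: as effort becomes rare in the low group, those who still work stand out more, and further applicants withdraw. If types are uniform and at most half of the population can be admitted, then for every rule in our class there are costs for which an arbitrarily small subsidy takes the economy from almost everyone working to almost no one working (Proposition \ref{p:any}). For the lottery we compute the exact worst-case loss, over all non-increasing densities, at every capacity and every pair of status weights (Proposition \ref{p:exact}). We also show that the collapse can occur when the equilibrium is unique (Proposition \ref{p:unique}).

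The second stage is the honor-stigma model of B\'{e}nabou and Tirole (2006, 2011). Adriani and Sonderegger (2019) study how the incentive to signal depends on an exogenous peer distribution, and show that truncating its upper tail weakens the incentive. The force that lowers effort in our low group is of that kind, but here admissions determine the distribution. Damiano, Li and Suen (2010) analyze the tradeoff between peer quality and rank in organizations of fixed size, without a later effort choice. MacLeod and Urquiola (2015) and Bizzotto and Vigier (2023) show that sorting students across schools can weaken reputational incentives to study. We know of no earlier work that answers Hamada's question or bounds the resulting loss.

Section 2 sets out the model and states the results. Section 3 revisits Hamada's applications, and Section 4 concludes. The proofs do not rely on any of his propositions.

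\section{The Model}
There is a unit mass of agents. Each privately knows her type $\theta\in[0,1]$, which has a positive continuous density $f$, distribution function $F$ and mean $\overline{\theta}$. An agent ends up in a group $g\in\{l,h\}$, where she works $(a=1)$ or shirks $(a=0)$. Write $m_g=\mathbb{E}[\theta|g]$ and $m_{ga}=\mathbb{E}[\theta|a,g]$. As in Hamada (2020), her payoff is
\[
P_{ga}(\theta)+\mu_I(m_{ga}-m_g)+\mu_O(m_g-\overline{\theta}),\qquad \mu_I,\mu_O>0,
\]
where $P_{ga}(\theta)=v(a,g)-d(a,g,\theta)-c(g,\theta)$ is the benefit of the action less the costs of the action and of membership. We put $\rho=\mu_O/\mu_I$. A planner may pay a subsidy $s$ to workers in $h$ and charge a fee $\gamma$ to members of $h$. The fee is zero unless we mention it.

Material payoffs matter only through three differences, which we call the {\it costs}:
\[
D_l=P_{l0}-P_{l1},\qquad D_h=P_{h0}-P_{h1},\qquad C=P_{l1}-P_{h0}.
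\]
We assume throughout that they are continuously differentiable with negative derivatives. For $D_l$ and $D_h$ this is Hamada's assumption. For $C$ it is the single-crossing condition that puts shirkers in $h$ above workers in $l$, as in his equilibrium.\footnote{Any such triple comes from primitives that satisfy all of his assumptions. Take $v=0$, $d(0,g,\theta)=c(l,\theta)=K-\theta$, $d(1,g,\theta)=K-\theta+D_g(\theta)$ and $c(h,\theta)=K-\theta+D_l(\theta)+C(\theta)$, with $K$ a large constant.}

The new element is that $h$ has a mass $Q\in(0,1)$ of seats. Let $L=1-Q$ and $\theta_Q=F^{-1}(L)$. We shall see that the applicants always form an interval $[b,1]$. An {\it admission rule} gives the probability $\pi(\theta,b)$ that an applicant of type $\theta\ge b$ is admitted. We require the following.
\begin{itemize}
\item[(A1)] {\it No waste.} If $b\ge\theta_Q$, then $\pi=1$. If $b\le\theta_Q$, then $\int_b^1\pi(\theta,b)f(\theta)d\theta=Q$.
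\item[(A2)] {\it Substitutability.} When some applicants withdraw, the chances of the others do not fall: $\pi$ is non-decreasing in $b$.
\item[(A3)] {\it Regularity.} On $\{0\le b\le\theta_Q,\ b\le\theta\le1\}$, $\pi$ is positive, and $\pi$ and $\partial\pi/\partial b$ are continuous.
\end{itemize}
The first two are continuum versions of standard conditions in matching theory (see Kojima and Manea (2010)). The {\it lottery}, $\pi=\min\{1,Q/(1-F(b))\}$, satisfies all three. So does an exam whose score is $\theta$ plus logistic noise of any scale $\sigma>0$, with the pass mark set to fill the seats. There $\pi=1/(1+\zeta(b)\exp(-\theta/\sigma))$, where $\zeta(b)\ge0$ is determined by (A1).

The timing is the following.
\begin{itemize}
\item[{\bf Stage 1}] Each agent learns her type and decides whether to apply to $h$. Applying is free and private. Admitted agents join $h$, and all others join $l$. Outside spectators see each agent's group.
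\item[{\bf Stage 2}] Each agent works or shirks. Spectators inside her group see her action.
\end{itemize}

\subsection{Equilibrium Analysis}
Like Hamada, we study {\it partially separating} perfect Bayesian equilibria. These are described by cutoffs
\[
0<\theta_l<\tg<\theta_h<1.
\]
Types above $\tg$ apply, and a member of $g$ works if her type is above $\theta_g$. Except in Proposition \ref{p:unique}, ``equilibrium'' refers to this class. An equilibrium is {\it full} if $\tg\le\theta_Q$ and {\it rationed} if $\tg<\theta_Q$. {\it Total effort} $E$ is the mass of agents who work.

\subsubsection{Optimal action choice}
Let $\phi_g=m_{g1}-m_{g0}$ be the reputational gain from working in $g$. It is a function of $\theta_g$ and $\tg$. The action cutoffs satisfy
\begin{equation}\label{action}
D_l(\theta_l)=\mu_I\phi_l,\qquad D_h(\theta_h)-s=\mu_I\phi_h.
\end{equation}
When the seats are filled, admissions affect $\phi_l$ only through the prestige $m_h$ of the high group.

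\begin{lemm}\label{l:id}
If $0<\theta_l<\tg\le\theta_Q$, the mass of workers in $l$ is $W=L-F(\theta_l)$, and
\begin{equation}\label{psi}
\phi_l=\psi(\theta_l,m_h)\equiv\frac{\overline{\theta}-Qm_h-L\,\mathbb{E}[\theta|\theta\le\theta_l]}{L-F(\theta_l)}.
\end{equation}
\end{lemm}
\begin{proof}
Group $l$ has mass $L$, and its shirkers are all the types below $\theta_l$. Hence $\overline{\theta}-Qm_h=Lm_l=Lm_{l0}+W\phi_l$.
\end{proof}

\subsubsection{Optimal group choice}
Type $\tg$ would work in $l$ and shirk in $h$. She is indifferent about applying when
\begin{equation}\label{group}
C(\tg)+\gamma=\mu_I(m_{h0}-m_h)-\mu_I(m_{l1}-m_l)+\mu_O(m_h-m_l).
\end{equation}

\begin{prop}\label{p:eq}$($Characterization$)$\\
For any beliefs, the types who prefer to apply form an upper interval. Cutoffs $0<\theta_l<\tg<\theta_h<1$ describe an equilibrium if and only if they satisfy $(\ref{action})$ and $(\ref{group})$.
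\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

We use the notion of stability in Hamada's Proposition 1. It first requires
\begin{equation}\label{s1}
D_g'(\theta_g)-\mu_I\frac{\partial\phi_g}{\partial\theta_g}<0\quad\text{for }g=l,h.
\end{equation}
Then (\ref{action}) determines the action cutoffs locally as functions of $(\tg,s)$. Let $R(\tg,s,\gamma)$ be the right side of (\ref{group}) minus the left side, with these functions substituted. An equilibrium is {\it stable} if (\ref{s1}) holds and $\partial R/\partial\tg>0$.

\subsection{Comparative Statics}
With unlimited seats, a higher subsidy or a higher fee raises $\tg$ and lowers $\theta_l$ (Hamada's Propositions 2 and 4). Under rationing the first conclusion survives and the second is reversed.

\begin{prop}\label{p:local}$($Reversal of the Spillover$)$\\
Consider a stable rationed equilibrium, for any density and any admission rule. If $s$ or $\gamma$ increases marginally, then
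\begin{itemize}
\item[$(i)$] $\tg$ increases,
\item[$(ii)$] $m_h$ increases, and
\item[$(iii)$] $\theta_l$ increases, and the mass of workers in $l$ decreases.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

The subsidy still makes shirking in $h$ more shameful, and the weakest applicants still withdraw. But their seats are refilled from above. Group $l$ gains workers of type $\tg$ and loses an equal mass of workers of higher types, so working there says less about ability.

For non-increasing densities, the case Hamada considers natural for ability and income, the conflict between the groups holds for policies of any size and without stability. Below, a prime on an equilibrium quantity refers to a second equilibrium.

\begin{prop}\label{p:global}$($Prestige in $h$ versus Effort in $l$$)$\\
Let $f$ be non-increasing. Take full equilibria of two economies that share $f$, $Q$, $\mu_I$ and $D_l$, and that may differ in everything else. Then $\theta_l'-\theta_l$ has the same sign as $m_h'-m_h$. If the admission rule is also shared, this is the sign of $\tg'-\tg$.
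\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

So no measure taken in $h$, including a reform of admissions, raises both the prestige of $h$ and effort in $l$ while the seats stay filled. A fee that clears the market keeps $\tg=\theta_Q$, and the spillover is then exactly zero.

One may hope to recover Hamada's conclusion by deterring enough applicants to end the rationing. The next result shows how much more is needed.

\begin{prop}\label{p:empty}$($Lower Bound on Empty Seats$)$\\
Let $f$ be non-increasing and let admission be by lottery. Take a rationed equilibrium in which a share $\lambda$ of the workers in $l$ are rejected applicants. Take a second equilibrium with $\tg'>\tg$, in an economy with the same $f$, $Q$, $\mu_I$ and $D_l$ and the same rule. If $\theta_l'<\theta_l$, then more than a share $\lambda$ of the seats are empty in the second equilibrium. If $f$ is uniform, the converse also holds.
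\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Loss of Total Effort}
The loss in $l$ need not be offset by a gain in $h$. As an example, take uniform types, a lottery, $Q=1/2$, $\mu_I=\mu_O=2$ and
\begin{gather*}
D_l(\theta)=0.52-0.025(\theta-0.05),\qquad D_h(\theta)=0.518-0.02(\theta-0.6),\\
C(\theta)=0.512-\tfrac{23}{17}(\theta-0.482).
\end{gather*}
Substitution in equations (\ref{ul})--(\ref{us}) of Appendix D confirms the following equilibria.
\begin{center}
\begin{tabular}{c|ccc|c}
$s$ & $\theta_l$ & $\tg$ & $\theta_h$ & $E$ (rounded)\\ \hline
$0$ & $0.05$ & $0.482$ & $0.60$ & $0.84$\\
$0.01$ & $0.45$ & $0.499$ & $0.95$ & $0.10$
\end{tabular}
\end{center}
The subsidy is about two percent of the cost of effort, and effort falls even in the subsidized group. When $\theta_l$ rises, the remaining workers in $l$ stand further above their group's average. This draws more marginal applicants away from $h$. Their departure lightens the stigma of shirking in $h$, here by more than the subsidy is worth.

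This mechanism does not depend on the lottery, and it can be taken to the extreme.

\begin{prop}\label{p:any}$($Collapse under Any Admission Rule$)$\\
Let $f$ be uniform. Fix any $Q$, $\mu_I$, $\mu_O$, any admission rule and any $\varepsilon>0$. There are costs, a subsidy $\bar{s}\in(0,\varepsilon)$ and a continuous family of stable rationed equilibria, indexed by $s\in[0,\bar{s}]$, such that
\begin{itemize}
\item[$(i)$] the mass of rejected applicants is always below $\varepsilon$,
\item[$(ii)$] both $\theta_l$ and $\theta_h$ increase with $s$, and
\item[$(iii)$] $E>\min\{1,2(1-Q)\}-\varepsilon$ at $s=0$, and $E<\varepsilon$ at $s=\bar{s}$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

For $Q\le1/2$ no greater loss is conceivable. For the lottery we can find the worst case at every capacity. Define
\[
\Lambda(Q,\rho)=\min\bigl\{1,\ \max\{2(1-Q),\ 1-\rho Q\}\bigr\}.
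\]

\begin{prop}\label{p:exact}$($Exact Worst-Case Loss$)$\\
Let admission be by lottery, and fix $Q$, $\mu_I$ and $\mu_O$.
\begin{itemize}
\item[$(i)$] For any non-increasing $f$ and any costs, full equilibria at subsidies $s<s'$ satisfy $E-E'<\Lambda(Q,\rho)$.
\item[$(ii)$] No smaller bound holds, even if $f$ is uniform, the costs are affine, and the two equilibria are joined by a continuous family of stable rationed equilibria.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

The bound reflects the marginal applicant's indifference. As shirking spreads in $h$ its stigma fades, which makes $h$ more attractive to her. She can be kept from applying only by a matching rise in the honor of working in $l$, and that rise is limited.

Finally, the collapse is not an artifact of equilibrium selection. We now admit all perfect Bayesian equilibria, including those with pooling. We require only that an action unused in a non-empty group be attributed to the group's highest type if the action is work, and to its lowest type otherwise. These are the beliefs that D1 (Cho and Kreps (1987)) selects within a group.

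\begin{prop}\label{p:unique}$($Collapse of a Unique Equilibrium$)$\\
Let $f$ be uniform, let admission be by lottery, and let $Q\le1/2$. The conclusion of Proposition \ref{p:any} holds with affine costs for which, under the beliefs above, the game has a unique equilibrium outcome at each $s\in[0,\bar{s}]$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

\section{Applications}
\subsection{Selective Colleges}
Hamada suggests encouraging study at top colleges, since the benefit passes down to other colleges. Proposition \ref{p:local} shows that this advice depends on whether the top college admits everyone who wants to come. If it rations seats, the predicted effect on the lower college has the opposite sign. This gives a way to test the model. After the same reform, study effort should rise in colleges below an undersubscribed institution and fall in colleges below an oversubscribed one.

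\subsection{Residence Choice and Conspicuous Consumption}
Let $a=1$ be the purchase of a visible good and let $h$ be the rich area. A tax on the good in $h$ is a fall in $s$. With unlimited housing it reduces conspicuous consumption in both areas. Suppose instead that the housing stock in $h$ is fixed and the income density is non-increasing. If rents clear the market, the tax leaves consumption in $l$ unchanged. If housing is rationed, a small tax at a stable equilibrium raises it. Living modestly in $h$ becomes less shameful, more households apply, and more rich households are crowded out into $l$, where their neighbors imitate them.

\section{Conclusion}
We have added a capacity constraint to Hamada's model of inside and outside status. His positive spillover vanishes when a price clears the market and is reversed when seats are rationed. If the high group can hold at most half of the population, the resulting loss of effort can be almost total.

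Three limits should be kept in mind. The sign of the spillover does not depend on how steep the costs are, but our extreme examples use effort costs that vary little with type. The exact bound is for the lottery, and for other rules with $Q>1/2$ we have only the lower bound in Proposition \ref{p:any}. Lastly, the mechanism needs applications to be private. If peers knew who had been rejected, applying would itself be a signal, and that game remains to be studied.

\section*{Appendix A: Preliminary}
We need two lemmas. The first is a pointwise form of the lemma of Jewitt (2004) that Hamada quotes.

\begin{lemm}\label{l:jew}
Let a population have density $p$ on an interval, and split it at $\theta$ into two parts of positive mass, with means $m^-<m^+$. Suppose that $p$ is continuous and positive at $\theta$, that $p\ge p(\theta)$ to the left of $\theta$, and that $p\le p(\theta)$ to the right. Then $d(m^+-m^-)/d\theta\ge0$.
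\end{lemm}
\begin{proof}
Let $G^-$ and $G^+$ be the two masses. The derivative equals
\[
p(\theta)\left[\frac{m^+-\theta}{G^+}-\frac{\theta-m^-}{G^-}\right].
\]
Starting from $\theta$, passing a mass $y$ takes a distance of at least $y/p(\theta)$ to the right, and of at most $y/p(\theta)$ to the left. Averaging over $y$ gives $m^+-\theta\ge G^+/(2p(\theta))$ and $\theta-m^-\le G^-/(2p(\theta))$.
\end{proof}

Group $l$ has density $f$ below $\tg$ and $(1-\pi)f\le f$ above it. So if $f$ is non-increasing, $\phi_l$ is non-decreasing in $\theta_l\in(0,\tg)$ under every rule. Under the lottery, $\phi_h$ is likewise non-decreasing in $\theta_h$.

\begin{lemm}\label{l:mh}
Under any admission rule, $dm_h/d\tg>0$ for $\tg\in[0,\theta_Q]$.
\end{lemm}
\begin{proof}
Write $b=\tg$ and $\pi_b=\partial\pi/\partial b\ge0$. Differentiating (A1) gives
\begin{equation}\label{refill}
\int_b^1\pi_b(\theta,b)f(\theta)d\theta=\pi(b,b)f(b)>0.
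\end{equation}
Differentiating $Qm_h=\int_b^1\theta\pi f\,d\theta$ and using (\ref{refill}), we get $Q\,dm_h/db=\int_b^1(\theta-b)\pi_bf\,d\theta>0$.
\end{proof}

\section*{Appendix B: Proof of Proposition 1}
Fix any beliefs, and let $U_g(\theta)$ be the payoff of type $\theta$ in $g$ under her best action. The function $U_h-P_{h0}$ is the maximum of a constant and of $-D_h$ plus a constant, so it is non-decreasing. The function $U_l-P_{l1}$ is the maximum of a constant and of $D_l$ plus a constant, so it is non-increasing. Therefore
\begin{equation}\label{gain}
U_h-U_l=(U_h-P_{h0})-(U_l-P_{l1})-C
\end{equation}
is continuous and strictly increasing. The gain from applying is $\pi\cdot(U_h-U_l)$ with $\pi>0$, which proves the first claim.

The gain from working is also continuous and strictly increasing in each group. So the cutoff strategies are optimal if and only if the three cutoff types are indifferent. Given the order of the cutoffs, this means (\ref{action}) and (\ref{group}). All four pairs $(g,a)$ have positive mass, so Bayes' rule determines all beliefs. \qed

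\section*{Appendix C: Proof of Propositions 2, 3, 4}
\begin{proof}[Proof of Proposition \ref{p:local}]
Hold $\tg$ fixed. By (\ref{action}) and (\ref{s1}),
\[
\frac{\partial\theta_h}{\partial s}=\left(D_h'(\theta_h)-\mu_I\frac{\partial\phi_h}{\partial\theta_h}\right)^{-1}<0.
\]
The only term of (\ref{group}) that depends on $\theta_h$ is $m_{h0}$, and $\partial m_{h0}/\partial\theta_h>0$. Hence
\begin{equation}\label{Rs}
\partial R/\partial s<0.
\end{equation}
Also $\partial R/\partial\gamma=-1$. Since $\partial R/\partial\tg>0$, the implicit function theorem gives (i). Lemma \ref{l:mh} gives (ii). Differentiating $D_l(\theta_l)=\mu_I\psi(\theta_l,m_h)$ yields
\[
\left(\mu_I\frac{\partial\phi_l}{\partial\theta_l}-D_l'(\theta_l)\right)d\theta_l=\frac{\mu_IQ}{W}\,dm_h.
\]
The bracket is positive by (\ref{s1}). So $\theta_l$ rises and $W=L-F(\theta_l)$ falls.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:global}]
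Suppose $\theta_l'>\theta_l$. By Lemmas \ref{l:id} and \ref{l:jew}, $\psi(\cdot,m_h')$ is non-decreasing on $(0,\tg')$. Thus
\[
\mu_I\psi(\theta_l,m_h')\le\mu_I\psi(\theta_l',m_h')=D_l(\theta_l')<D_l(\theta_l)=\mu_I\psi(\theta_l,m_h).
\]
As $\psi$ is strictly decreasing in its second argument, $m_h'>m_h$. The case $\theta_l'<\theta_l$ is symmetric. If $\theta_l'=\theta_l$, the display holds with equalities and $m_h'=m_h$. The last claim follows from Lemma \ref{l:mh}.
\end{proof}

For the lottery it is convenient to use ranks. Let $q=F^{-1}$, which is continuously differentiable, and convex when $f$ is non-increasing. Let
\[
\bq(x,y)=\int_0^1q\bigl((1-\xi)x+\xi y\bigr)d\xi
\]
be the mean type between ranks $x<y$. If $q$ is convex, differentiation under the integral shows that
\begin{equation}\label{partials}
\tfrac12q'(x)\ \le\ \frac{\partial\bq}{\partial x},\ \frac{\partial\bq}{\partial y}\ \le\ \tfrac12q'(y).
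\end{equation}
In a full equilibrium put $t=F(\theta_l)$ and $x=F(\tg)$. Then $W=L-t$, the mass of rejected applicants is $L-x$, and their share among the workers in $l$ is $\lambda=(L-x)/W\in[0,1)$. We have
\begin{equation}\label{lot}
m_h=\bq(x,1),\qquad m_{l1}=(1-\lambda)\bq(t,x)+\lambda\bq(x,1),\qquad x+\lambda(1-t)=L+\lambda Q.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:empty}]
If the second equilibrium is full, then $\theta_l'>\theta_l$ by Proposition \ref{p:global} and no seat is empty, so there is nothing to prove. Suppose that $x'=F(\tg')>L$. Then the low group is $[0,\tg')$. Its net gain from working at a cutoff $\theta$, namely $\mu_I\phi_l-D_l(\theta)$, is strictly increasing by Lemma \ref{l:jew} and vanishes at $\theta_l'$. By (\ref{action}) for the first equilibrium, its value at $\theta_l$ is $\mu_I(\bq(t,x')-m_{l1})$. Hence
\begin{equation}\label{iff}
\theta_l'<\theta_l\iff\bq(t,x')>m_{l1}.
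\end{equation}

Let $y=L+\lambda Q\in(L,1)$. We claim that $m_{l1}\ge\bq(t,y)$, and use the crossing argument of Karlin and Novikoff (1963). In the first equilibrium, the rank of a worker in $l$ has a density $p_1$ that equals $1/W$ on $(t,x)$ and is constant on $(x,1)$. By (\ref{lot}) its mean is $(t+y)/2$, which is also the mean of the uniform density $p_2$ on $(t,y)$. The difference $p_1-p_2$ is positive on $(t,x)$ and on $(y,1)$. It is constant on $(x,y)$, and so it is negative there. Let $\ell$ be the affine function that agrees with $q$ at $x$ and $y$. By convexity $(q-\ell)(p_1-p_2)\ge0$, while $\int\ell\,(p_1-p_2)=0$. This proves the claim, with equality when $f$ is uniform.

By (\ref{iff}), $\theta_l'<\theta_l$ implies $x'>y$, and the two are equivalent for uniform $f$. The mass of empty seats is $x'-L$, and $y-L=\lambda Q$.
\end{proof}

\section*{Appendix D: Proof of Propositions 5, 6, 7}
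In the constructions, $f$ is uniform and we rescale payoffs so that $\mu_I=2$ and $\mu_O=2\rho$. We use the variables
\[
W=L-\theta_l,\qquad e=L-\tg,\qquad u=1-\theta_h.
\]
Thus $e$ is the excess demand. We check stability by the following observation.
\begin{itemize}
\item[$(*)$] If (\ref{s1}) holds along a differentiable family of rationed equilibria with $d\tg/ds>0$, then these equilibria are stable.
\end{itemize}
Indeed, $R=0$ along the family, and (\ref{Rs}) uses only (\ref{s1}). So $(\partial R/\partial\tg)(d\tg/ds)=-\partial R/\partial s>0$.

\begin{proof}[Proof of Proposition \ref{p:any}]
We choose a path of cutoffs and then define costs that support it. Fix $0<k<\min\{1,Q/L\}$ and $\tau\in(0,L/2)$. For $W\in J=[\tau,L-\tau]$ let
\[
u=kW,\qquad e=\delta W^N,
\]
where $N\ge2$ will be large, and $\delta>0$ will be small given $N$. The cutoffs are correctly ordered. Let $A_l(W)$, $A_h(W)$ and $A_s(W)$ be the values along this path of $2\phi_l$, $2\phi_h$ and the right side of (\ref{group}). They are continuously differentiable. We show that each has a positive derivative on $J$.

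{\it The low group.} By (\ref{psi}), $2\phi_l=L+T(e)/W$, where $T(e)=1-L^2-2Qm_h$. We have $T(0)=0$, and $T'(0)>0$ by Lemma \ref{l:mh}. For small $\delta$,
\[
A_l'(W)=\delta W^{N-2}\left[NT'(e)-\frac{T(e)}{e}\right]>0.
\]

{\it The high group.} Regard $\phi_h$ as a function of $(u,e)$. Let $\nu(\theta)=\pi_b(\theta,L)\ge0$, so that $\int_L^1\nu=1$ by (\ref{refill}). At $\tg=L$, differentiation gives
\[
\frac{\partial m_{h1}}{\partial\tg}=\int_{\theta_h}^1\left[\frac12-\frac{1-\theta}{1-\theta_h}\right]\nu\,d\theta,\qquad
\frac{\partial m_{h0}}{\partial\tg}=\frac12+\int_L^{\theta_h}\left[\frac{\theta-L}{\theta_h-L}-\frac12\right]\nu\,d\theta.
\]
Therefore
\[
\frac{\partial\phi_h}{\partial e}(u,0)=\int_L^{\theta_h}\frac{\theta-L}{\theta_h-L}\,\nu\,d\theta+\int_{\theta_h}^1\frac{1-\theta}{1-\theta_h}\,\nu\,d\theta>0.
\]
Moreover $\phi_h(u,0)=Q/2$, so $\partial\phi_h/\partial u$ vanishes at $e=0$. By (A3) and the formula in the proof of Lemma \ref{l:jew}, $\partial\phi_h/\partial u$ has a continuous derivative in $e$. By compactness there are $K_1,K_2>0$ such that $\partial\phi_h/\partial e\ge K_1$ and $|\partial\phi_h/\partial u|\le K_2e$ for all $u\in kJ$ and all small $e$. Choose $N>K_2/K_1$. Since $kW<1$,
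\begin{equation}\label{B}
A_h'(W)=2k\frac{\partial\phi_h}{\partial u}+\frac{2Ne}{W}\frac{\partial\phi_h}{\partial e}\ >\ \max\left\{0,\ 2k\frac{\partial\phi_h}{\partial u}\right\}\equiv B(W).
\end{equation}

{\it The group choice.} The right side of (\ref{group}) is continuously differentiable in $(W,u,e)$, and equals $-u-(L-W)+\rho$ at $e=0$. Hence $A_s'\to1-k>0$ uniformly on $J$ as $\delta\to0$.

{\it The costs.} Define $s(W)$ by $s(L-\tau)=0$ and $ds/dW=(B-A_h')/2<0$. For $W\in J$ set
\[
D_l(L-W)=A_l(W),\qquad D_h(1-kW)=A_h(W)+s(W),\qquad C(L-\delta W^N)=A_s(W).
\]
The three right sides have positive derivatives, the middle one being $(A_h'+B)/2>B\ge0$. So the costs have negative derivatives on the intervals where they are defined. Extend them to $[0,1]$ along their end tangents.

By Proposition \ref{p:eq}, the point $W$ of the path is a rationed equilibrium at the subsidy $s(W)$. Condition (\ref{s1}) holds in $l$ by Lemma \ref{l:jew}. It holds in $h$ because $-kD_h'>B\ge-2k\,\partial\phi_h/\partial\theta_h$. As $W$ falls from $L-\tau$ to $\tau$, the subsidy and all three cutoffs rise at positive rates. This gives (ii), and stability follows from $(*)$.

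Both $e$ and $\bar{s}=s(\tau)$ tend to zero with $\delta$, which gives (i) and $\bar{s}<\varepsilon$. Total effort lies between $(1+k)W-e$ and $(1+k)W$. Taking $k$ near $\min\{1,Q/L\}$, then $\tau$ small, and then $\delta$ small gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exact} $(i)$]
We use the rank notation of Appendix C. Let $r=F(\theta_h)$, and let $z=(1-r)/(1-x)$ be the share of $h$ that works. Then $E=W+Qz$. Note that $E-E'<1$ and $L<\Lambda$.

{\it Case 1: $x'\le x$.} Proposition \ref{p:global} gives $W'\ge W$. If $r'\ge r$, then Lemma \ref{l:jew} gives $\phi_h'\ge\bq(r',1)-\bq(x,r')\ge\phi_h$. With $s'>s$, (\ref{action}) would give $D_h(\theta_h')>D_h(\theta_h)$, which is impossible. So $r'<r$, and $z'>1-r\ge Qz$. Hence $E-E'<Qz(1-Q)<L$.

{\it Case 2: $x'>x$.} Now $\lambda\in(0,1)$. Proposition \ref{p:global} gives $\Delta\equiv t'-t>0$, and then $\phi_l'<\phi_l$ by (\ref{action}). We have
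\[
E-E'=\Delta+Q(z-z'),\qquad \Delta<W<L.
\]
If $z'\ge z$ we are done, so assume $z'<z$. Then $r'>r$, and $\phi_h'<\phi_h$ by (\ref{action}).

Since $m_h-m_{h0}=z\phi_h$, $m_{l1}-m_l=t\phi_l/L$ and $m_h-m_l=(m_h-\overline{\theta})/L$, equation (\ref{group}) reads
\[
\frac{L}{\mu_I}C(\tg)=-Lz\phi_h-t\phi_l+\rho(m_h-\overline{\theta}).
\]
The left side is smaller in the second equilibrium. Using $\phi_h'<\phi_h$ and $\phi_l'<\phi_l$, we obtain
\begin{equation}\label{key}
L(z-z')\phi_h<\Delta\phi_l-\rho(m_h'-m_h).
\end{equation}
We bound the three status terms by multiples of a single number,
\[
\alpha\equiv\frac{m_h-q(x)}{1-x}=\frac{\partial\bq}{\partial x}(x,1)\ge\frac{q'(x)}{2}>0.
\]

(a) {\it $\phi_h\ge\alpha(Q+\lambda W)$.} By Lemma \ref{l:jew}, $\phi_h$ is at least its limit as $r\downarrow x$. This limit is $m_h-q(x)=\alpha(1-x)$, and $1-x=Q+\lambda W$.

(b) {\it $\phi_l\le\alpha(L+\lambda Q)$.} On $[0,x]$ we have $q'\le2\alpha$. So by (\ref{lot}),
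\begin{align*}
\phi_l&=[\bq(t,x)-\bq(0,t)]+\lambda[q(x)-\bq(t,x)]+\lambda[m_h-q(x)]\\
&\le\alpha x+\lambda\alpha(x-t)+\lambda\alpha(1-x)=\alpha(L+\lambda Q).
\end{align*}

(c) {\it $m_h'-m_h\ge\alpha\lambda\Delta$.} The function $\bq(\cdot,1)$ is convex, so $m_h'-m_h\ge\alpha(x'-x)$. It remains to show that $x'\ge x+\lambda\Delta$. For $w\in[t,t']$ let $x_w=L-\lambda(L-w)\in(w,L)$, and let
\[
\Phi(w)=(1-\lambda)\bq(w,x_w)+\lambda\bq(x_w,1)-\bq(0,w).
\]
This is the value of $\phi_l$ when the two lower cutoffs have ranks $w$ and $x_w$. By (\ref{partials}),
\[
\frac{d\Phi}{dw}\ge\frac{q'(w)}{2}\left[(1-\lambda)(1+\lambda)+\lambda^2-1\right]=0.
\]
Thus $\Phi(t')\ge\Phi(t)=\phi_l>\phi_l'$. At a fixed action cutoff, $\phi_l$ is decreasing in the group cutoff by Lemmas \ref{l:id} and \ref{l:mh}. Hence $x'>x_{t'}=x+\lambda\Delta$.

Substituting (a)--(c) in (\ref{key}) and cancelling $\alpha$ gives
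\[
0<z-z'<\frac{\Delta}{L}\cdot\frac{L+(Q-\rho)\lambda}{Q+\lambda W}<\frac{L+(Q-\rho)\lambda}{Q+\lambda L},
\]
where the last step uses $\Delta/(Q+\lambda W)<W/(Q+\lambda W)<L/(Q+\lambda L)$. The last fraction in the display is monotone in $\lambda\in[0,1]$, with end values $L/Q$ and $1-\rho$. Therefore
\[
E-E'<L+Q\max\{L/Q,\ 1-\rho\}=\max\{2L,\ 1-\rho Q\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exact} $(ii)$]
With uniform types and a lottery, the rationed equilibria are the solutions with $0<e<W<L$ and $0<u<Q+e$ of
\begin{align}
D_l(L-W)&=L+Qe/W,\label{ul}\\
D_h(1-u)-s&=Q+e,\label{uh}\\
C(L-e)&=-u-(L+Qe/W)(1-W/L)+\rho(1-e/L).\label{us}
\end{align}
Choose parameters $\lambda\in(0,1)$, $k>0$, $u_0\in(0,Q)$ and $\tau\in(0,L/2)$ with
\begin{equation}\label{par}
kL<L+(Q-\rho)\lambda,\qquad u_0+kL<Q+\lambda L.
\end{equation}
Let $\kappa=[1+(Q-\rho)\lambda/L-k]/\lambda>0$. For small $\eta>0$ and a constant $D_0$, take
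\begin{gather*}
D_l(\theta)=L+Q\lambda+Q\eta(L-\theta),\qquad D_h(\theta)=D_0+\eta(1-\theta),\\
C(\theta)=\rho-L-Q\lambda-u_0+\kappa(L-\theta).
\end{gather*}
Solving (\ref{ul}), (\ref{us}) and (\ref{uh}) in this order gives polynomials in $W$:
\begin{align*}
e(W)&=W(\lambda+\eta W),\\
u(W)&=\rho\left(1-\frac{e(W)}{L}\right)-D_l(L-W)\left(1-\frac{W}{L}\right)-C(L-e(W))=u_0+kW+O(\eta),\\
s(W)&=D_0+\eta u(W)-Q-e(W).
\end{align*}
Here $O(\eta)$ is a polynomial whose coefficients are of order $\eta$. Choose $D_0$ so that $s(L-\tau)=0$. For small $\eta$ we have $\lambda+\eta L<1$, and on $[0,L]$ we have $0<u(W)<Q+e(W)$ and $ds/dW=-\lambda+O(\eta)<0$. So the points $W\in[\tau,L-\tau]$ form a family of rationed equilibria, with subsidies running from $0$ to $\bar{s}=s(\tau)$. They are stable by Lemma \ref{l:jew} and $(*)$.

Total effort is $W+Qu/(Q+e)$. Let $\eta\to0$ and then $u_0,\tau\to0$. Total effort tends to $L+QkL/(Q+\lambda L)$ at $s=0$, and to $0$ at $s=\bar{s}$. With $\lambda$ near $0$, (\ref{par}) allows $kL$ near $\min\{L,Q\}$, and the loss approaches $\min\{2L,1\}$. If $\rho<1$ and $\lambda$ is near $1$, it allows $kL$ near $1-\rho$, and the loss approaches $1-\rho Q$. If $\rho\ge1$, then $1-\rho Q\le L$ and this second family is not needed. The larger of the two limits is $\Lambda(Q,\rho)$.
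\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unique}]
We use the affine costs just defined. Take $u_0$ and $\tau$ small, and $kL$ close to $Q$ with $u_0+kL<Q$. Since $Q\le L$, we have $k<1$, so (\ref{par}) holds for small $\lambda$. Take $\lambda$ small. Then take $\eta$ so small that, in addition to the earlier requirements,
\[
\eta<\min\{u_0,\lambda\tau\},\qquad 0<u(W)<Q\ \text{ on }[0,L].
\]
Both $e(W)$ and $\bar{s}$ are at most $\lambda L+O(\eta)$, and $u(W)$ is increasing for small $\eta$. So (i)--(iii) of Proposition \ref{p:any} hold, and only uniqueness remains.

Fix $s=s(W^*)$ with $W^*\in[\tau,L-\tau]$, and put $e^*=e(W^*)$. Then $\eta<e^*<e(L)-\eta$, and
\begin{equation}\label{flat}
|D_h(\theta)-s-Q-e^*|<\eta\quad\text{for all }\theta\in[0,1].
\end{equation}
Take any perfect Bayesian equilibrium with the stated beliefs. By Appendix B it is given by cutoffs, possibly at corners. As $\lambda\to0$ we have $\kappa\to\infty$, while all terms of (\ref{gain}) other than $\kappa(\theta-L)$ stay bounded, whatever the beliefs. So for small $\lambda$ we have $\tg\in(0,1)$, both groups are non-empty, and type $\tg$ is indifferent about applying. Let $e=L-\tg$, which may be negative. We write the indifference as
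\begin{equation}\label{XY}
X=2\rho(m_h-m_l)-C(\tg)-Y,
\end{equation}
where $P_{h0}(\tg)-X$ and $P_{l1}(\tg)+Y$ are her payoffs in $h$ and $l$, excluding outside status.

Group $h$ is uniform on $[\tg,1]$, so $2\phi_h=Q+e$ at every action cutoff, including the corners. If nobody in $h$ works, then $X=0$. If both actions are used, then $X=u$. If everybody works, then $X=D_h(\tg)-s>Q$. By (\ref{flat}), nobody in $h$ works if $e\le0$, and everybody works if $e\ge e(L)$.

Suppose $e\le0$. Then $X=0$, group $l$ is uniform on $[0,\tg]$, and $2(m_h-m_l)=1$. If everybody in $l$ works, $Y=0$. If both actions are used, $Y=\theta_l<\tg=D_l(\theta_l)$. If nobody works, $Y=D_l(\tg)$. In each case $Y\le D_l(0)<L+Q\lambda+\eta$. The right side of (\ref{XY}) then exceeds $u_0-\eta>0$, a contradiction.

So $e>0$. If $\theta_l\ge\tg$, then $m_{l1}=(1+\theta_l)/2$ and $m_{l0}\le\theta_l/2$. This gives $2\phi_l\ge1>D_l(0)$, so everybody in $l$ strictly prefers to work, a contradiction. Hence $\theta_l<\tg$ and $2\phi_l=L+Qe/W$.

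If $\theta_l=0$, then $L+Qe/L\ge D_l(0)$, that is, $e\ge e(L)$. Thus $X>Q$ and $Y=0$. The right side of (\ref{XY}) is $\rho(1-e/L)-C(L-e)$, which is decreasing in $e$. So it is at most $u(L)<Q$, again a contradiction.

Therefore $0<\theta_l<\tg$, and (\ref{ul}) gives $e=e(W)$. Now (\ref{XY}) says that $X=u(W)\in(0,Q)$, so both actions are used in $h$ and $u=u(W)$. Finally, (\ref{uh}) gives $s(W)=s(W^*)$, and so $W=W^*$.
\end{proof}

\section*{References}
\begin{description}
\item Adriani, F. and Sonderegger, S. 2019. ``A Theory of Esteem Based Peer Pressure.'' {\it Games and Economic Behavior}, 115: 314--335.
\item B\'{e}nabou, R. and Tirole, J. 2006. ``Incentives and Prosocial Behavior.'' {\it American Economic Review}, 96: 1652--1678.
\item B\'{e}nabou, R. and Tirole, J. 2011. ``Laws and Norms.'' NBER Working Paper No. 17579.
\item Bizzotto, J. and Vigier, A. 2023. ``School-Based Statistical Discrimination'' (also circulated as ``Sorting and Grading''). arXiv:2208.10894.
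\item Cho, I.-K. and Kreps, D. M. 1987. ``Signaling Games and Stable Equilibria.'' {\it Quarterly Journal of Economics}, 102: 179--221.
\item Damiano, E., Li, H. and Suen, W. 2010. ``First in Village or Second in Rome?'' {\it International Economic Review}, 51: 263--288.
\item Hamada, T. 2020. ``Implications of the Tradeoff between Inside and Outside Social Status in Group Choice.'' arXiv:2008.10145.
\item Jewitt, I. 2004. ``Notes on the Shape of Distributions.'' Mimeo, Oxford University.
\item Karlin, S. and Novikoff, A. 1963. ``Generalized Convex Inequalities.'' {\it Pacific Journal of Mathematics}, 13: 1251--1279.
\item Kojima, F. and Manea, M. 2010. ``Axioms for Deferred Acceptance.'' {\it Econometrica}, 78: 633--653.
\item MacLeod, W. B. and Urquiola, M. 2015. ``Reputation and School Competition.'' {\it American Economic Review}, 105: 3471--3488.
\end{description}

\end{document}
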